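# Spectral Map Synchronization with Displaced Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods synchronize maps among $n$ objects of $m$ points each by rounding the top $m$ eigenvectors of a data matrix. On a fixed observation graph, the existing guarantee asks that the second eigenvalue $\lambda_2$ of the graph lie below the probability $p$ of a correct input map. Otherwise eigenvectors of the graph displace those that carry the maps. We determine what the normalized spectral method does in this case. At high signal-to-noise ratio, the boundary of exact recovery is $\lambda_m=p$, so a single surviving eigenvector suffices. When $r$ eigenvectors survive, they span an asymptotically uniform random subspace of the signal space, and recovery is decided by the closest pair of vertices of a randomly projected simplex. This gives the limiting probability of exact recovery, with sharp constants, on irregular graphs of degree as small as polylogarithmic. The critical value of $p^2$ times the degree has order $m^{4/r}\ln n/r$. The transition is sharp when $r\to\infty$, while for bounded $r$ we find nondegenerate limit laws.

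## 1 Introduction

Correspondences computed separately for pairs of images or shapes are often wrong, and they rarely compose consistently. Map synchronization uses the redundancy in a collection of such maps to correct them. For bijections it can be carried out by semidefinite programming [2] or, far more cheaply, by rounding the leading eigenvectors of the block matrix of input maps [3].

Shen, Huang, Srebro and Sanghavi [1] introduced a degree-normalized spectral method, NormSpecSync, and analyzed it on a fixed observation graph. They prove exact recovery when the minimum degree $d$ is $\Omega(\sqrt n\ln^3n)$ and comparable to the average degree, $p>C\sqrt n\ln^3n/d$, and $\lambda_2<\min\{p,1/2\}$. Later work improved the noise tolerance [4, 5]; on the complete graph, $p^2n\ge C\ln(nm)$ suffices [5]. On Erdős–Rényi graphs, Nguyen and Zhang [6] obtain the optimal error exponent under Gaussian noise, and Huroyan and Lerman [7] prove exact recovery for projected power iterations with a spectral start. These analyses rest on showing that the leading eigenspace approximates the ground-truth eigenspace.

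The condition $\lambda_2<p$ serves that purpose in [1], whose supplement describes it as necessary. It is restrictive for the graphs that motivate [1]. A graph that links similar objects has clusters, so $\lambda_2$ is a constant, while one would like $p$ to be small. We therefore ask: *what does NormSpecSync return when $\lambda_2>p$?*

The leading eigenspace is then wrong, and no perturbation bound can bring it close to the ground truth. We show that the rounded maps can nevertheless all be correct, and we compute the probability that they are. Each nontrivial graph eigenvalue above $p$ removes one of $m-1$ informative eigenvectors. These have the same eigenvalue in expectation, so the noise decides which directions survive. Our main technical result identifies their law, accurately enough to let $m$ grow as a small power of $d$. To our knowledge this regime has not been analyzed before.

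Several ingredients have precedents. Geometric eigenvectors are known to outrank informative ones in graph clustering (see [8]). Repeated outliers of deformed Wigner matrices fluctuate as the eigenvalues of a small random matrix [9, 10]; see [11] for inhomogeneous models. The exponent $4/r$, and the analysis of an assignment problem through its cycles, appear in the work of Kunisky and Niles-Weed [12] on matching two Gaussian point clouds. We also use leave-one-out expansions [13] and Chatterjee's resampling approach to Stein's method [14].

## 2 Algorithm

Section 2.1 fixes the notation. Section 2.2 recalls NormSpecSync and explains how eigenvectors are displaced.

### 2.1 Problem Setup

The observation graph $\mathcal G$ is a simple connected graph on $[n]$, with adjacency matrix $A$ and degree matrix $D=\operatorname{diag}(d_i)$. Its minimum and average degrees are $d$ and $d^{\rm avg}$. The eigenvalues of $\bar A=D^{-1/2}AD^{-1/2}$ are $1=\lambda_1\ge\dots\ge\lambda_n$. Each edge carries an $m\times m$ permutation matrix $X^{\rm in}_{ij}=(X^{\rm in}_{ji})^T$. We write $q=m-1$ and $V=\mathbf 1^\perp\subset\mathbb R^m$.

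### 2.2 Algorithm

NormSpecSync forms the matrix $X^{\rm obs}$ with blocks $X^{\rm in}_{ij}/\sqrt{d_id_j}$ on edges and zero elsewhere. Let $W$ hold the eigenvectors of its $m$ largest eigenvalues. The method sets $X_{11}=I$ and, for $i\ge2$,
$$X_{i1}=\mathop{\arg\max}_{X\text{ a permutation matrix}}\ \langle X,(WW^T)_{i1}\rangle. \tag{1}$$
All other maps are obtained by composition. We assume that eigenvectors are computed exactly and that ties in (1) are broken independently and uniformly.

**Proposition 2.1.** *The matrix $X^{\rm obs}$ is the direct sum of a copy of $\bar A$, acting on $\mathbb R^n\otimes\mathbf 1$, and an operator $H$ on $\mathbb R^n\otimes V$. If $\hat r$ of its top $m$ eigenvalues belong to $H$, then (1) is unchanged when $W$ is replaced by the top $\hat r$ eigenvectors of $H$.*

**Proof.** Permutation matrices fix $\mathbf 1$ and preserve $V$. An eigenvector in $\mathbb R^n\otimes\mathbf 1$ adds a multiple of $\mathbf 1\mathbf 1^T$ to each block of $WW^T$, which changes all scores in (1) equally. ∎

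If the two summands share an eigenvalue, we take each eigenvector within one summand. We write $\Psi^{(r)}$ for the top $r$ eigenvectors of $H$, and call (1) with $W=\Psi^{(r)}$ *rank-$r$ rounding*. Rank-one rounding sorts the points of each object by their eigenvector entries.

## 3 Analysis

### 3.1 Noise Model

We use the model of [1]. The graph is deterministic. Independently on each edge, the input is the true map with probability $p$ and a uniformly random permutation otherwise. After relabeling the points, all true maps are the identity. The parameters may vary with $n$, and "w.h.p." means with probability tending to one.

Two graph parameters enter the result. The first is the *effective degree* $d_*$, which defines the signal-to-noise ratio $\theta$:
$$\sum_{i=1}^n n^{-d_i/d_*}=1,\qquad \theta=p^2d_*.$$
By Jensen's inequality, $d\le d_*\le d^{\rm avg}$. For the second, put $P=D^{-1}A$, $\nu=\sum_id_i$, $\varpi_i=d_i/\nu$, and
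$$\kappa=\|(I-P+\mathbf 1\varpi^T)^{-1}\|_{\infty\to\infty}\ge1 .$$
The inverse equals $\mathbf 1\varpi^T+\frac12\sum_{t\ge0}\big((\frac{I+P}2)^t-\mathbf 1\varpi^T\big)$. Hence $\kappa$ is at most a constant times the mixing time of the lazy random walk. In particular, $\kappa=O(\ln n)$ when $\lambda_2$ is bounded away from $1$.

### 3.2 Main Theorem

Take a uniformly random orthonormal basis of $V$, and let $\Pi_r$ project onto its first $r$ vectors. Define
$$\Delta_{m,r}=\frac{m-1}2\ \min_{a\ne a'}\|\Pi_r(e_a-e_{a'})\|^2,\qquad 0\le r\le m-1 .$$
This variable is nondecreasing in $r$, from $0$ to $m-1$.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For fixed $\gamma,\epsilon\in(0,1)$ and $c_0\ge1$, let $b>0$ be a sufficiently small constant, and assume*

- *(A1) $\max\{\lambda_2,p\}\le1-\gamma$ and $d^{\rm avg}\le c_0d$;*
- *(A2) $d\ge(m\ln n)^{C_0}$ and $2\le m\le n^b$;*
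- *(A3) $\theta/\kappa\to\infty$.*

*Put $r_\pm=\big(m-\#\{j:\lambda_j\ge p\pm4/\sqrt d\}\big)_+$. Then the probability $\mathsf P$ that NormSpecSync recovers all maps satisfies*
$$\mathbb P\big(\theta\Delta_{m,r_-}\ge2(1+\epsilon)^2\ln n\big)-o(1)\ \le\ \mathsf P\ \le\ \mathbb P\big(\theta\Delta_{m,r_+}>2(1-\epsilon)^2\ln n\big)+o(1).$$

Note that $r_-=r_+$ unless a graph eigenvalue lies within $4/\sqrt d=o(p)$ of $p$. The next proposition, proved in Appendix E, evaluates the two sides.

**Proposition 3.1.**

1. *Always $\mathbb P(\Delta_{m,1}\le x)\le Cm^2\sqrt x$. Also $\Delta_{3,1}$ has the law of $2\sin^2\phi$, with $\phi$ uniform on $[0,\pi/6]$.*
2. *For fixed $r\ge1$ and $m\to\infty$, $\ \mathbb P(m^{4/r}\Delta_{m,r}>x)\to\exp\big(-\frac{(x/2)^{r/2}}{2\,(r/2)!}\big)$.*
3. *If $r\to\infty$, then $\Delta_{m,r}/(rt)\to1$ in probability, where $t\in(0,1)$ solves $te^{1-t}=m^{-4/r}$.*

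Substituting into Theorem 3.1 gives two corollaries.

**Corollary 3.1 (The expansion that is needed).** *Assume (A1), (A2) and $p^2d/(m^4\ln n)\to\infty$. If $\lambda_m<p-4/\sqrt d$, then $\mathsf P\to1$. If $\lambda_m\ge p+4/\sqrt d$, then $\mathsf P\to0$.*

**Corollary 3.2 (The noise that is tolerated).** *Assume (A1)–(A3), $m=n^{o(1)}$ and $r_-=r_+=r\ge1$. Let $c>0$ be fixed.*

1. *If $m=3$, $r=1$ and $\theta\sim c\ln n$, then $\mathsf P\to1-\frac6\pi\arcsin(c^{-1/2})$ for $c\ge4$, and $\mathsf P\to0$ for $c\le4$.*
2. *If $r$ is fixed, $m\to\infty$ and $\theta\sim c\,m^{4/r}\ln n$, then $\mathsf P\to\exp\big(-\frac{c^{-r/2}}{2\,(r/2)!}\big)$.*
3. *If $r\to\infty$ and $\theta\sim c\ln n/(rt)$, then $\mathsf P\to1$ for $c>2$ and $\mathsf P\to0$ for $c<2$. Here $m^{4/r}\le1/t\le e\,m^{4/r}$.*

**Proof Roadmap.** The theorem rests on two lemmas, both under (A1)–(A3). The first identifies the surviving eigenvectors.

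**Lemma 3.1.** *There are deterministic $c_i>0$ and random operators $Y_i$ on $V$, with $\mathbb E\|Y_i-I\|_F^2=o(m)$, such that the following holds. The data can be coupled with $(\Pi_r)_r$ so that w.h.p., for all $i$ and $1\le r\le q$,*
$$\big\|c_i(\Psi^{(r)}\Psi^{(r)T})_{i1}-Y_i\Pi_rY_1^T\big\|\le(m\ln n)^Cd^{-1/6}.$$

The noise is invariant only under a finite group, yet the limit is rotation invariant. The proof compresses $H$ to a $q\times q$ matrix and shows that its traceless part is nearly Gaussian. Schur orthogonality then makes the covariance isotropic. The second lemma treats the rounding.

**Lemma 3.2.** *Under this coupling, w.h.p. the following hold for all $1\le r\le q$.*

1. *If $\theta\Delta_{m,r}\ge2(1+\epsilon)^2\ln n$, the identity is the unique maximizer in rank-$r$ rounding for every $i\ge2$.*
2. *If $\theta\Delta_{m,r}\le2(1-\epsilon)^2\ln n$, some transposition either beats the identity for some $i\ge2$, or ties with it for all $i\ge2$.*

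Appendices A–C prove Lemma 3.1, and Appendix D proves Lemma 3.2.

**Proof of Theorem 3.1.** By (3) below and Weyl's inequality, w.h.p. the top $q$ eigenvalues of $H$ lie within $3/\sqrt d$ of $p$. Together with $\lambda_1$, they are $m$ eigenvalues above $p-4/\sqrt d$. So no graph eigenvalue below this level is selected, and $\hat r\ge r_-$. If $\hat r\ge1$, every graph eigenvalue of size at least $p+4/\sqrt d$ is selected, so $\hat r\le r_+$.

Now apply Proposition 2.1, Lemma 3.2 and the monotonicity of $\Delta_{m,r}$. If $\hat r=0$, or if there is a tie for every $i$, the conditional probability of success is at most $2^{1-n}$. ∎

***Remark* 1.** Lemma 3.2 also answers how many eigenvectors of $H$ one needs to compute. Displacement itself can be avoided by subtracting $\mathbf 1\mathbf 1^T/m$ from each input map and keeping $m-1$ eigenvectors. The threshold within (A1)–(A3) is then $\theta=2\ln n/(m-1)$, so Corollary 3.2 measures what this centering gains.

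## 4 Examples

**Groups with a common reference set.** Split the objects into $k+1$ equal groups, one of them central, where $k=n^{o(1)}$. Compare two objects if they lie in the same group or if either is central. Then $\lambda_2=\dots=\lambda_k=\frac12-o(1)$, and all later eigenvalues are negative. Also $d_*\sim2n/(k+1)$ and $d^{\rm avg}\le2d$. Every two-step distribution of the walk dominates a constant multiple of the uniform law on the central group, so $\kappa=O(1)$. For $p\le0.49$ and $\theta\to\infty$ we get $r_\pm=(m-k)_+$. This family realizes each case of Corollary 3.2.

**Two points versus three.** Take $k=2$. With $m=2$, NormSpecSync fails w.h.p. at $p=0.49$ and succeeds w.h.p. at $p=0.51$. With $m=3$, on the same graph, it succeeds as soon as $p\gg\sqrt{\ln n/n}$. At $\theta\sim c\ln n$ the limit in Corollary 3.2 takes the following values.

| $c$ | 4 | 16 | 400 | 40000 |
|---|---|---|---|---|
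| limit of $\mathsf P$ | 0 | 0.52 | 0.90 | 0.99 |

No constant $c$ gives success w.h.p., whereas any $c>1$ does after centering.

## 5 Conclusions

NormSpecSync can be exact when its eigenspace is far from the ground truth. It needs $\lambda_m$, rather than $\lambda_2$, to lie below $p$, and the cost of the lost eigenvectors is described by the single random variable $\Delta_{m,r}$.

We have not optimized $C_0$, and we give only two-sided bounds when a graph eigenvalue is within $4/\sqrt d$ of $p$. It would be interesting to resolve that window, and to treat dense correspondences, where $m$ exceeds the degree.

## A Notation and Concentration Tools

Put $L=m\ln n$, $\eta=1/(pd)$ and $s_i=\sqrt{\varpi_i}$. For large $n$ we have $\eta\le d^{-1/2}$, $\nu\ge d^2$ and $\varpi_i\le1/d$. Exponents $C$ are absolute and do not depend on $C_0$, which is chosen last. Multiplicative constants may depend on $\gamma$ and $c_0$, but not on $b$. A quantity is *negligible* if it is at most $L^Cd^{-1/6}$. By (A2), it is then at most $L^{-10}$.

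Write $f\prec x$, or $f=O_\prec(x)$, if for each fixed $c$ the $L^{c\ln n}$-norm of $\|f\|$ is at most $L^Cx$ for large $n$, uniformly in all indices. This relation is preserved by products and by maxima over $n^{O(1)}$ indices. It implies $\|f\|\le L^Cx$ for all indices w.h.p., with a larger $C$.

**The noise.** Let $\xi_{ij}=X^{\rm in}_{ij}|_V-pI$. Then $\mathbb E\xi_{ij}=0$, $\|\xi_{ij}\|\le2$ and $\mathbb E\xi_{ij}^T\xi_{ij}=(1-p^2)I$. The representation $V$ of the symmetric group is absolutely irreducible, so Schur orthogonality gives
$$\mathbb E\langle F,\xi_{ij}\rangle\langle F',\xi_{ij}\rangle=\frac{1-p}q\langle F,F'\rangle+p(1-p)\operatorname{tr}F\operatorname{tr}F'. \tag{2}$$
Conjugating all $\xi_{ij}$ by one permutation preserves their law. By Schur's lemma, *every matrix function of the noise that is equivariant under such conjugations has a scalar expectation*.

We have $H=p\bar A\otimes I+N$, where $N_{ij}=\xi_{ij}/\sqrt{d_id_j}$ on edges. We use the following consequence of [15, Section 2.3.2]. Let $N$ be a sum of independent centered symmetric matrices of dimension $n'$, each of norm at most $\varrho$. Suppose $\|\mathbb EN^2\|\le\varsigma^2$ and $\mathbb E\langle F,N\rangle^2\le v^2\|F\|_F^2$ for all $F$. Then, with probability at least $1-Cn'e^{-x}$,
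$$\|N\|\le2\varsigma+C\big(\sqrt{v\varsigma}\,\ln^{3/4}n'+v\sqrt x+\varrho^{1/3}\varsigma^{2/3}x^{2/3}+\varrho x\big).$$
Taking $\varsigma=d^{-1/2}$, $\varrho=2/d$, $v=3\sqrt q/d$ and $x=\ln^4n$ gives
$$\mathbb P(\Omega)\ge1-e^{-\ln^3n},\qquad\Omega=\{\|N\|\le3/\sqrt d\}. \tag{3}$$
The variables to which we apply $\prec$ are bounded by $n^{O(1)}$. Hence we may ignore $\Omega^c$ in these estimates.

**Efron–Stein inequality.** For a function $f$ of independent variables, let $\operatorname{osc}_ef$ be the largest change obtained by altering variable $e$. By [16], for $u\ge2$,
$$\|f-\mathbb Ef\|_{L^u}\le C\sqrt u\,\Big\|\Big(\sum_e\operatorname{osc}_e^2f\Big)^{1/2}\Big\|_{L^u}. \tag{4}$$
For matrices we measure changes in Frobenius norm and apply (4) entrywise, at a cost of $L^C$.

## B Block-wise Analysis of the Resolvent

Let $S=s\otimes I$ and $B=H-pSS^T$. For $|z/p-1|\le\gamma/4$, define $G(z)$ by applying $x\mapsto1/\max\{z-x,\gamma p/2\}$ to $B$. Always $\|G\|\le C/p$. On $\Omega$ we have $G=(z-B)^{-1}$. This stays true if we set the noise to zero on all edges at one vertex, change it on one edge, or do both, since then $B\preceq\big((1-\gamma)p+4/\sqrt d\big)I$. Put
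$$R_{ij}=\frac{G_{ij}}{\sqrt{d_id_j}},\qquad \mathcal Y=pGS,\qquad Y_i=\frac{\mathcal Y_i}{s_i}=p\sum_kd_kR_{ik},\qquad \mathbb EY_i=y_iI .$$
For every block column $U$, the bound on $G$ gives
$$\|R_{ij}\|\le C\eta,\qquad \sum_kd_k\|(RU)_k\|_F^2\le\frac C{p^2}\sum_j\frac{\|U_j\|_F^2}{d_j},\qquad\sum_kd_k\|R_{ki}\|_F^2\le\frac{Cq}{p^2d_i}. \tag{5}$$
Suppose $\xi_{kl}$ changes by $\chi$, and mark the new quantities with tildes. The resolvent identity gives
$$\tilde Y_i-Y_i=R_{ik}\chi\tilde Y_l+R_{il}\chi^T\tilde Y_k. \tag{6}$$

In this appendix $z$ is deterministic, with $|z/p-1|\le\omega:=(\kappa\theta)^{-1/2}+d^{-1/5}$. The assumptions give $\kappa\omega\to0$ and $1/\theta+L^C\eta=o(\omega)$. For $t\in[0,1]$, let $\xi'$ be obtained from $\xi$ by resampling each edge independently with probability $1-t$, and let $Y_i'$ be computed from $\xi'$. Put $h^2=1+\max_i\mathbb E\|Y_i\|_F^2$.

**Lemma B.1.** *We have $Y_i\prec h$ and $Y_i-y_iI\prec h/\sqrt\theta$. For deterministic weights $0\le w_j\le2/d$ of total mass at most $2$, the sums $\sum_jw_jY_j$ and $\sum_jw_jY_j^TY_j'$ differ from their means by $O_\prec(\eta h)$ and $O_\prec(\eta h^2)$, respectively.*

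**Proof.** Let $M=1+\max_i\|Y_i\|_F$ and $\Lambda=\max_k\sum_lP_{kl}\|Y_l\|_F^2$. Applying (6) first to $i=k,l$ shows that $\|\tilde Y_i-Y_i\|_F\le C\eta M$ for all $i$. Then (5) and (6) give
$$\sum_e\operatorname{osc}_e^2Y_i\le C\sum_kd_k\|R_{ik}\|^2(\Lambda+\eta^2M^2)\le\frac{Cq}\theta(\Lambda+\eta^2M^2). \tag{7}$$

View $T=\sum_jw_jY_j^TY_j'$ as a function of the independent pairs $(\xi_e,\xi'_e)$, and put $U_j=w_jY'_j$. Its change at $e=kl$ has three parts. The first is
$$\sum_jw_j(\tilde Y_j-Y_j)^TY'_j=\tilde Y_l^T\chi^T(RU)_k+\tilde Y_k^T\chi(RU)_l .$$
Since $\sum_jw_j^2/d_j\le4/d^2$, (5) bounds the sum of its squares over $e$ by $C\eta^2M^2M'^2$. The second part exchanges the roles of $Y$ and $Y'$. The third involves both increments and is at most $C\eta M'\sum_jw_j\operatorname{osc}_eY_j$; we bound it by Cauchy–Schwarz and (7). Thus $\sum_e\operatorname{osc}_e^2T\le Cq\eta^2M^2M'^2$. Replacing $Y'_j$ by $I$ gives the bound $Cq\eta^2M^2$ for $\sum_jw_jY_j$.

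Apply (4) with $u=c\ln n$, first to $T$ with $t=1$ and $w=P_{k\cdot}$, and then to $Y_i$:
$$\|\Lambda\|_{L^u}\le h^2+L^C\eta\|M\|_{L^{2u}}^2,\qquad\|M\|_{L^{2u}}\le2h+L^C\big(\|\Lambda\|_{L^u}^{1/2}+\eta\|M\|_{L^{2u}}\big).$$
As $L^C\sqrt\eta\to0$, it follows that $M\prec h$. The other claims now follow from (4). ∎

**Lemma B.2.** *Uniformly in $i$, we have $y_i=1+o(1)$ and $\mathbb E\|Y_i-I\|_F^2=o(q)$. In particular $h^2=O(q)$. Moreover,*
$$\frac{Y_i}{y_i}=I+Z_i+\frac1{pd_i}\sum_{j\sim i}\xi_{ij}E_{ij}+O_\prec(\eta),\qquad Z_i:=\frac1{pd_i}\sum_{j\sim i}\xi_{ij}, \tag{8}$$
*where the $E_{ij}$ depend only on edges not incident to $i$. W.h.p., for all $i$,*
$$\Big\|\frac1{d_i}\sum_{j\sim i}E_{ij}^TE_{ij}\Big\|=o(1),\qquad\max_{j\sim i}\|E_{ij}\|\le L^C\sqrt{d_i/d}. \tag{9}$$
*Finally, some deterministic $\mu$ with $|\mu/p-1|\le\omega/2$ satisfies $\varpi^Ty(\mu)=1$.*

**Proof.** Fix $i$ and put $\Phi=\sum_{j\sim i}\xi_{ij}Y_j$. Block $i$ of $(z-B)\mathcal Y=pS$ reads
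$$\frac zpY_i=I+\sum_j(P_{ij}-\varpi_j)Y_j+\frac\Phi{pd_i}. \tag{10}$$
In particular $\Phi\prec pd_ih$.

*Removing one vertex.* A superscript $\circ$ means that the noise on edges at $i$ is set to zero in the resolvent. Define
$$U_k=\sum_{j\sim i}R^\circ_{kj}\xi_{ji},\qquad\Sigma=\sum_{k\sim i}\xi_{ik}U_k,\qquad\Phi^\circ=\sum_{j\sim i}\xi_{ij}Y_j^\circ .$$
The resolvent identity gives
$$Y_k=Y_k^\circ+R^\circ_{ki}\Phi+U_kY_i,\qquad\text{and hence}\qquad\Phi=\Phi^\circ+U_i^T\Phi+\Sigma Y_i. \tag{11}$$
By (5), $\sum_kd_k\|U_k\|_F^2\le Cqd_i$. By (4), conditionally on $R^\circ$, we have $U_k\prec\eta$. From (5) and (11) we obtain
$$\sum_{j\sim i}\|Y_j-Y_j^\circ\|_F^2\prec h^2d_i/d. \tag{12}$$

Since $\|\Sigma\|\le4\|G^\circ\|\sum_{j\sim i}1/d_j\le C\eta d_i$, we have $\mathbb E\Sigma=pd_i\beta_iI$ with $\beta_i=O(1/\theta)$. Changing an edge $ij$ changes $\Sigma$ by at most $C(\|U_j\|_F+\sqrt q\,\eta)$. Changing any other edge $kl$ changes it by at most $C(\|U_k\|_F+\|U_l\|_F)^2$, by the resolvent identity as in (6). The squares of these bounds sum to $O_\prec(\eta^2d_i)$. So (4) yields $\Sigma/(pd_i)=\beta_iI+O_\prec(\eta)$.

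Insert this and (11) into (10), and use Lemma B.1:
$$\Big(\frac zp-\beta_i\Big)Y_i=\big(1+(Py)_i-\varpi^Ty\big)I+\frac{\Phi^\circ}{pd_i}+O_\prec(\eta h). \tag{13}$$

*The mean.* As $\mathbb E\Phi^\circ=0$,
$$\Big(\frac zp-\beta_i\Big)y_i=1+(Py)_i-\varpi^Ty+O(L^C\eta h). \tag{14}$$
Thus the entries of $(I-P+\mathbf 1\varpi^T)(y-\mathbf 1)$ are $O(\omega\|y\|_\infty+L^C\eta h)$. By the definition of $\kappa$, we get $\|y-\mathbf 1\|_\infty=o(1+h/\sqrt q)$.

*The variance.* By independence and (12), $\mathbb E\|\Phi^\circ\|_F^2\le\sum_{j\sim i}\mathbb E\|Y_j^\circ\|_F^2\le3d_ih^2$. Subtracting (14) from (13) gives $\mathbb E\|Y_i-y_iI\|_F^2=o(h^2)$. Therefore $h^2\le1+3q+o(h^2)$, which proves the first assertions.

The same subtraction gives (8), with $E_{ij}=Y_j^\circ/\big(y_i(z/p-\beta_i)\big)-I$. The mean of $(Y_j-I)^T(Y_j-I)$ is scalar and has trace $o(q)$. By Lemma B.1, the average of these matrices over $j\sim i$ has norm $o(1)$ for all $i$ w.h.p. Together with (12), this proves (9).

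Finally, averaging (14) against $\varpi$ gives $(z/p)\,\varpi^Ty=1+o(\omega)$. Since $y$ is continuous in $z$, the intermediate value theorem provides $\mu$. ∎

## C Proof of Lemma 3.1

From now on $z=\mu$ unless indicated otherwise, and $h$ is absorbed into $\prec$. Define the centered symmetric matrix
$$K=p\sqrt\nu\,(S^T\mathcal Y-I)=p\sqrt\nu\Big(\sum_i\varpi_iY_i-I\Big),$$
and let $K_0$ be its traceless part. Summing (6) against $\varpi$ gives
$$\tilde K-K=\nu^{-1/2}\big(Y_k^T\chi Y_l+Y_l^T\chi^TY_k\big)+O_\prec(\eta\nu^{-1/2}). \tag{15}$$
In particular, $K\prec1$ by (4).

### C.1 The compressed matrix is nearly Gaussian

Let $\Gamma$ be a standard Gaussian vector in the space of traceless symmetric operators on $V$. Its law is invariant under orthogonal conjugation. We may therefore take $\Pi_r$ to be the projection onto its top $r$ eigenvectors.

**Lemma C.1.** *There are a deterministic $\sigma$, with $\sigma^2=(2+o(1))(1-p)/q$, and a coupling such that $\mathbb E\|K_0-\sigma\Gamma\|_F\le L^C\eta^{1/3}$.*

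**Proof.** For functions $f,g$ of the noise, differentiating $\mathbb Ef(\xi)g(\xi')$ in the resampling parameter $t$ gives
$$\operatorname{Cov}(f,g)=\int_0^1\sum_e\mathbb E\operatorname{Cov}_\chi\big(f(\xi^{e\leftarrow\chi}),\,g(\xi'^{\,e\leftarrow\chi})\big)\,dt .$$
Here $\chi$ is a fresh copy of $\xi_e$, placed on edge $e$ in both arguments.

Let $(F_\alpha)$ be an orthonormal basis of the traceless symmetric operators, and put $K_\alpha=\langle F_\alpha,K\rangle$. Let $\psi$ have second and third partial derivatives bounded by $1$. Take $f=\partial_\alpha\psi(K_0)$ and $g=K_\alpha$. Expand both to first order in $\chi$ using (15). Since $\nu^{-1/2}\le\eta$, each of the $\nu/2$ edges contributes an error $O_\prec(\eta/\nu)$. By (2),
$$\mathbb E\,K_\alpha\partial_\alpha\psi(K_0)=\int_0^1\sum_\beta\mathbb E\big[\partial_{\alpha\beta}\psi(K_0)\,T_{\alpha\beta}\big]dt+O(L^C\eta),$$
where, with $Q_k=Y_k^TY_k'$,
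$$T_{\alpha\beta}=2(1-p)\sum_{k,l}\varpi_kP_{kl}\Big[\frac1q\operatorname{tr}(F_\beta Q_kF_\alpha Q_l^T)+p\operatorname{tr}(Y_kF_\beta Y_l^T)\operatorname{tr}(Y'_kF_\alpha Y_l'^T)\Big].$$

The $F_\alpha$ are traceless and $Y_k-y_kI\prec\theta^{-1/2}$. So the second term is $O_\prec(p/\theta)=O_\prec(\eta)$.

For the first term, $\mathbb EQ_l$ is scalar, and it equals $(1+o(1))I$ by Lemma B.2 and Cauchy–Schwarz. Lemma B.1 gives $\sum_lP_{kl}Q_l=a_kI+O_\prec(\eta)$, with deterministic $a_k=1+o(1)$. Apply that lemma again, with weights $\varpi_ka_k$. We obtain $\int_0^1T_{\alpha\beta}\,dt=\sigma^2\mathbb 1_{\alpha=\beta}+O_\prec(\eta)$, with $\sigma$ as stated. Summing over $\alpha$,
$$\big|\mathbb E\,\mathcal L\psi(K_0)\big|\le L^C\eta,\qquad\mathcal L\psi(x):=\sum_\alpha\big(\sigma^2\partial_{\alpha\alpha}\psi(x)-x_\alpha\partial_\alpha\psi(x)\big). \tag{16}$$

Take any 1-Lipschitz function and smooth it with a Gaussian of scale $\eta^{1/3}$. This changes it by at most $q\eta^{1/3}$. The result $\varphi$ has second and third partial derivatives bounded by $C\eta^{-2/3}$. The same bounds hold for
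$$\psi(x)=-\int_0^\infty\mathbb E\big[\varphi(e^{-u}x+\sqrt{1-e^{-2u}}\,\sigma\Gamma)-\varphi(\sigma\Gamma)\big]du,$$
which solves $\mathcal L\psi=\varphi-\mathbb E\varphi(\sigma\Gamma)$. By (16), the Wasserstein-1 distance between $K_0$ and $\sigma\Gamma$ is at most $L^C\eta^{1/3}$. Kantorovich duality gives the coupling. ∎

**Lemma C.2.** *W.h.p., any symmetric matrix at negligible distance from $K$ has its top-$r$ spectral projection at negligible distance from $\Pi_r$, for every $r$.*

**Proof.** Add an independent Gaussian multiple of $I$ to $\Gamma$, so that the ordered eigenvalues have density proportional to $\prod_{j<l}(x_j-x_l)\,e^{-\sum x_j^2/2}$. This changes neither gaps nor eigenvectors. W.h.p. $\max_j|x_j|\le L$.

Consider the event that $\max_j|x_j|\le L$ and $x_r-x_{r+1}<L^{-4}$. Shift $x_1,\dots,x_r$ upward by $lL^{-4}$, for integers $0\le l\le L^2$. The images of the event are disjoint. Each shift increases the product and decreases the exponential by at most a factor $e^{3/2}$. So the event has probability $O(L^{-2})$.

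By a union bound, all gaps of $\sigma\Gamma$ are at least $L^{-5}$ w.h.p. The claim follows from Lemma C.1, Markov's inequality and the Davis–Kahan theorem. ∎

### C.2 From the compressed matrix to the eigenvectors

Let $(z_l,\psi_l)$, $l\le q$, be the top eigenpairs of $H$, and put $u_l=S^T\psi_l$. On $\Omega$ we have $|z_l-p|\le3/\sqrt d$ and $\psi_l=\mathcal Y(z_l)u_l$. Also $\|\partial_z\mathcal Y\|\le C/p$ and $\|\partial_z^2\mathcal Y\|\le C/p^2$. The definition of $K$ gives $H\mathcal Y=\mu\mathcal Y+\nu^{-1/2}SK$, so
$$\sqrt\nu\,(z_l-\mu)\,\mathcal Y^T\psi_l=Ku_l. \tag{17}$$
Since $|z_l-\mu|=o(p)$, we have $\mathcal Yu_l=\psi_l+o(1)$. Taking the inner product of (17) with $u_l$ gives $z_l-\mu\prec\nu^{-1/2}$. Hence $\psi_l=\mathcal Yu_l+O_\prec(\eta)$.

We also need this approximation block by block. Lemmas B.1 and B.2 give $Y_i\prec1$ both at $\mu$ and at $\mu+d^{-3/4}$. Since $\|\partial_z^2Y_i\|\le C/(p^2s_i)$, a finite difference gives
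$$\partial_zY_i(\mu)\prec d^{3/4}+\frac{d^{-3/4}}{p^2s_i}.$$
Taylor's formula, with $s_i\sqrt\nu\ge\sqrt d$ and $\sqrt\nu\ge d$, now yields $Y_i(z_l)-Y_i(\mu)\prec d^{-1/4}$.

Let $J=(u_1,\dots,u_q)$ and $\Theta=\sqrt\nu\operatorname{diag}(z_l-\mu)\prec1$. By Lemmas B.1 and B.2,
$$\mathcal Y^T\mathcal Y=\sum_i\varpi_iY_i^TY_i=cI+O_\prec(\eta),\qquad c=1+o(1).$$
The $\psi_l$ are orthonormal, so $\sqrt c\,J=\mathcal O+O_\prec(\eta)$ for an isometry $\mathcal O:\mathbb R^q\to V$. Equation (17) becomes $K=c\,\mathcal O\Theta\mathcal O^T+O_\prec(\eta)$. Let $\mathcal O_r$ consist of the first $r$ columns of $\mathcal O$. By Lemma C.2, $\mathcal O_r\mathcal O_r^T-\Pi_r$ is negligible w.h.p.

Put $v_a=e_a-\mathbf 1/m$. We have shown that w.h.p., for all $r,i,a$,
$$\hat x^i_a:=\frac{\sqrt c}{s_iy_i}\,\mathcal O_r\big(\Psi^{(r)}_i\big)^Tv_a=\frac1{y_i}\Pi_rY_i^Tv_a+\text{negligible}. \tag{18}$$
Entry $(a,a')$ of $(\Psi^{(r)}\Psi^{(r)T})_{i1}$ equals $(s_is_1y_iy_1/c)\langle\hat x_a^i,\hat x^1_{a'}\rangle$ exactly. This proves Lemma 3.1, with $c_i=c/(s_is_1)$. ∎

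## D Proof of Lemma 3.2

Rank-$r$ rounding maximizes $\sum_a\langle\hat x^i_a,\hat x^1_{\tau a}\rangle$ over permutations $\tau$. Put
$$x_a=\Pi_rv_a,\quad\zeta_a^i=\hat x_a^i-x_a,\quad\delta_r=\min_{a\ne a'}\|x_a-x_{a'}\|,\quad\delta_*^2=\frac{4\ln n}{q\theta},\quad\bar\delta=\max\{\delta_r,\delta_*\}.$$
The two cases of the lemma are $\delta_r\ge(1+\epsilon)\delta_*$ and $\delta_r\le(1-\epsilon)\delta_*$. By Proposition 3.1(1), w.h.p. $\delta_r\ge\delta_1\ge L^{-3}$. So negligible quantities are $o(\delta_r^2)$.

### D.1 Size of the perturbations

Let $K^{(i)}$ be the conditional expectation of $K$ given the edges not incident to $i$, and let $\Pi_r^{(i)}$ be its top-$r$ projection. Applying (4) conditionally to (15) gives $K-K^{(i)}\prec\sqrt{d_i/\nu}\le d^{-1/2}$. By Lemma C.2, $\Pi_r^{(i)}-\Pi_r$ is negligible for all $i,r$ w.h.p. Both noise terms in (8) are $\prec1$, so we may exchange the two projections at negligible cost.

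Condition on the edges not incident to $i$. Let $F$ and $E_j$ be fixed, with $d_i^{-1}\sum_{j\sim i}E_j^TE_j\preceq\varsigma^2I\preceq I$ and $\|E_j\|\le L^C\sqrt{d_i/d}$. For $x\le L^2$, with probability at least $1-2e^{-x}$,
$$\Big|\Big\langle F,\frac1{pd_i}\sum_{j\sim i}\xi_{ij}E_j\Big\rangle\Big|\le\|F\|_F\Big(\varsigma\sqrt{\frac{2x}{qp^2d_i}}+L^C\sqrt\eta\Big). \tag{19}$$
This is Bernstein's inequality. Indeed, by (2) the variance is at most $\varsigma^2\|F\|_F^2\big(1/(qp^2d_i)+q\eta\big)$, and each summand is at most $L^C\eta\|F\|_F$.

Next, (22) below with $\beta=1/2$ gives $\mathbb P(\Delta_{m,r}\le r/2)\le m^2e^{-r/16}$. Hence w.h.p. $r\le\max\{2\Delta_{m,r},64b\ln n\}$ for all $r$. As $\theta\to\infty$, this implies $r/(q\theta)\le16b\bar\delta^2$.

Apply (19) to $F=v_aw^T$, where $w$ ranges over a $\frac12$-net, of size at most $5^r$, of the unit sphere in the range of $\Pi_r^{(i)}$. We make three choices:

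- $E_j=I$ and $x=2r+10\ln n$, for all $i$;
- $E_j=I$ and $x=2r+3b\ln n$, for $i=1$;
- $E_j=E_{ij}$ and $x=2r+10\ln n$, for all $i$, where $\varsigma=o(1)$ by (9).

A union bound, together with (8) and (18), shows that w.h.p., for all $r,i,a$,
$$\|\zeta_a^i\|\le C\bar\delta,\qquad\|\zeta_a^1\|\le C\sqrt b\,\bar\delta,\qquad\|\zeta_a^i-\Pi_rZ_i^Tv_a\|=o(\bar\delta). \tag{20}$$

### D.2 Recovery

Suppose $\delta_r\ge(1+\epsilon)\delta_*$. Score differences add over disjoint cycles, so it suffices to compare the identity with a cycle $\tau$ of length $\ell\ge2$. Put
$$\mathcal D=\sum_a\|x_a-x_{\tau a}\|^2\ge\ell\delta_r^2,\qquad F_\tau=\sum_av_a(x_a-x_{\tau a})^T .$$
The differences sum to zero, so $\|F_\tau\|_F^2=\mathcal D$. With sums over the support of $\tau$, the margin of the identity is
$$\frac{\mathcal D}2+\sum_a\langle\zeta_a^i,x_a-x_{\tau a}\rangle+\sum_a\langle\zeta_a^1,x_a-x_{\tau^{-1}a}\rangle+\sum_a\langle\zeta_a^i,\zeta^1_a-\zeta^1_{\tau a}\rangle .$$
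By (20) and Cauchy–Schwarz, it is at least $(\frac12-C\sqrt b)\mathcal D+\langle F_\tau,Z_i\rangle$.

Let $\alpha_i=\min\{d_i/d_*,2\}\ge1/c_0$, so that $\sum_in^{-\alpha_i}\le2$. Apply (19) to $F_\tau$, built from $\Pi_r^{(i)}$, with $E_j=I$ and $x=\ell(\alpha_i/2+2b)\ln n$. The total failure probability over $i,r,\tau$ is at most
$$2m\sum_i\sum_{\ell\ge2}m^\ell n^{-\ell\alpha_i/2-2b\ell}=O(n^{-b}).$$
Outside this event,
$$|\langle F_\tau,Z_i\rangle|\le\frac{\delta_*}2\sqrt{(1+4c_0b)\,\ell\,\mathcal D}+o(\mathcal D)\le\Big(\frac{\sqrt{1+4c_0b}}{2(1+\epsilon)}+o(1)\Big)\mathcal D .$$
For small $b$, every margin is positive.

### D.3 Failure

Suppose $\delta_r\le(1-\epsilon)\delta_*$. We may assume $\delta_*\ge L^{-3}$, since otherwise this case w.h.p. does not occur. Then $\theta\le4L^7$, so $p=o(1)$. We claim that w.h.p.
$$\min_{i\ge2}\ \langle F,Z_i\rangle\le-\Big(1-\frac\epsilon2\Big)\frac{\delta_*}{\sqrt2}\|F\|_F\qquad\text{for all }F\text{ simultaneously}. \tag{21}$$
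The uniformity lets us choose $F$ after seeing the data.

*A nearly independent set of vertices.* Vertices with $d_i\le2d_*$ contribute at least $1/2$ to the sum defining $d_*$. So, for some $\alpha\in[1/c_0,2]$, at least $n^{\alpha-b}$ vertices other than $1$ have $d_i/d_*\in[\alpha,\alpha+b]$. Keep each with probability $n^{-5b}$, and then discard those with more than $n^{-4b}d_i$ kept neighbors. By Markov's inequality, a kept vertex is discarded with probability at most $n^{-b}$. Hence there is a deterministic set $\mathcal I$ of at least $n^{\alpha-7b}$ such vertices, each with at most $n^{-4b}d_i$ neighbors in $\mathcal I$.

By Hoeffding's inequality, w.h.p. the edges inside $\mathcal I$ contribute at most $Cq^{3/2}n^{-2b}\delta_*=o(\delta_*)$ to each $Z_i$, $i\in\mathcal I$, in Frobenius norm. The remaining parts $Z_i^{\rm out}$ are independent.

*One direction.* We use Kolmogorov's lower exponential bound [17, Lemma 8.1]. A sum of independent centered variables, each bounded by $\varrho$ and with total variance $v^2$, exceeds $xv$ with probability at least $e^{-(1+o(1))x^2/2}$, provided $x\to\infty$ and $x\varrho/v\to0$.

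Let $\|F\|_F=1$. By (2), $\langle F,Z_i^{\rm out}\rangle$ has variance at least $(1-o(1))/\big(q\theta(\alpha+b)\big)$, and $\varrho/v\le Cq/\sqrt d$. Therefore
$$\mathbb P\Big(\langle F,Z_i^{\rm out}\rangle\le-\big(1-\tfrac\epsilon3\big)\delta_*/\sqrt2\Big)\ge n^{-(1-\epsilon/2)(\alpha+b)} .$$
This event fails for all $i\in\mathcal I$ with probability at most $\exp(-n^{\alpha\epsilon/2-8b})$.

*All directions.* An $n^{-3}$-net of the unit Frobenius sphere has size at most $\exp(Cn^{2b}\ln n)$, and $\|Z_i^{\rm out}\|_F\le2\sqrt q/p\le n$. For $b<\epsilon/(20c_0)$, a union bound proves (21).

Now let $a,a'$ attain $\delta_r$, and put $u=\hat x^1_a-\hat x^1_{a'}$. The margin of the identity over their transposition is $\langle\hat x_a^i-\hat x^i_{a'},u\rangle$. If $u=0$, there is a tie for every $i$. Otherwise $w=u/\|u\|$ lies in the range of $\mathcal O_r$, so $F=(v_a-v_{a'})(\Pi_rw)^T$ has Frobenius norm $\sqrt2-o(1)$. By (20) and (21), some $i\ge2$ satisfies
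$$\langle\hat x_a^i-\hat x^i_{a'},w\rangle\le\delta_r+\langle F,Z_i\rangle+o(\delta_*)\le\big(-\epsilon/2+o(1)\big)\delta_*<0 .\qquad∎$$

## E Proof of Proposition 3.1

**Part 1.** A uniform unit vector $w\in\mathbb R^q$ satisfies $\mathbb P(qw_1^2\le x)\le C\sqrt x$. A union bound over pairs gives the first claim. For $m=3$, the differences $e_a-e_{a'}$ span three lines at angles $\pi/3$ in the plane $V$. The angle $\phi$ from a random line to the nearest of their perpendiculars is uniform on $[0,\pi/6]$, and $\Delta_{3,1}=2\sin^2\phi$.

**Part 2.** Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^r$, with average $\bar g$. The matrix with rows $g_a-\bar g$ has a uniformly distributed column space in $V$. When $r=o(m)$, its Gram matrix is $q(I+o(1))$ w.h.p. Hence we may take
$$\Delta_{m,r}=(1+o(1))\min_{a\ne a'}\tfrac12\|g_a-g_{a'}\|^2 .$$
Each term has law $\chi^2_r$. For fixed $r$, the event $\mathcal E_{aa'}$ that it is at most $xm^{-4/r}$ has probability asymptotic to $m^{-2}(x/2)^{r/2}/(r/2)!$. The Gaussian density is bounded, so $\mathbb P(\mathcal E_{12}\cap\mathcal E_{13})=O(m^{-4})$. The Silverman–Brown theorem [18] states that the number of such pair events is asymptotically Poisson if its mean converges and $m^3\,\mathbb P(\mathcal E_{12}\cap\mathcal E_{13})\to0$. This gives the limit.

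**Part 3.** For $0<\beta<1$, put $\varrho(\beta)=(\beta e^{1-\beta})^{r/2}$, so that $m^2\varrho(t)=1$. By [19, Lemma 2.2], a unit vector $v\in V$ satisfies $\mathbb P(q\|\Pi_rv\|^2\le\beta r)\le\varrho(\beta)$. Hence
$$\mathbb P(\Delta_{m,r}\le\beta r)\le m^2\varrho(\beta). \tag{22}$$
Fix $\epsilon'\in(0,1)$. At $\beta=(1-\epsilon')t$ the right side is at most $((1-\epsilon')e^{\epsilon'})^{r/2}\to0$. This proves the lower bound.

For the upper bound, put $\beta=(1+\epsilon')t$. If $\beta\ge1$, one pair suffices, because $\frac q2\|\Pi_r(e_1-e_2)\|^2$ has mean $r$ and variance at most $2r$. If $\beta<1$, then $r=O(\ln m)$ and the Gaussian representation applies. Moreover $m^2\varrho(\beta)=((1+\epsilon')e^{-\epsilon't})^{r/2}$ grows exponentially in $r$.

Let $\mathcal E_{aa'}$ now be the event that $\frac12\|g_a-g_{a'}\|^2\le\beta r$ and that both squared norms are at least $(1+\beta)r/2$. The vectors $u=(g_1-g_2)/\sqrt2$ and $w=(g_1+g_2)/\sqrt2$ are independent. The event $\mathcal E_{12}$ holds whenever
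$$\beta(r-1)\le\|u\|^2\le\beta r,\qquad\|w\|^2\ge(\sqrt r+1)^2,\qquad|\langle w,u\rangle|\le\|u\| .$$
The chi-square density and Stirling's formula give $\mathbb P(\mathcal E_{12})\ge c\,\varrho(\beta)/\sqrt r$. In the other direction, Chernoff's bound with $\lambda=(1-\beta)/(2\beta)$ gives, whenever $\|g_1\|^2\ge(1+\beta)r/2$,
$$\mathbb P(\mathcal E_{12}\mid g_1)\le\frac{e^{\lambda\beta r}}{(1+\lambda)^{r/2}}\exp\Big(-\frac{\lambda\|g_1\|^2}{2(1+\lambda)}\Big)\le\Big(\frac{2\beta}{1+\beta}\Big)^{r/2}e^{(1-\beta)r/4}\le\sqrt{\varrho(\beta)} .$$
For the number of events $\mathcal E_{aa'}$ that occur, the ratio of variance to squared mean is therefore at most
$$C\sqrt r\,\Big(\frac1{m^2\varrho(\beta)}+\frac1{m\sqrt{\varrho(\beta)}}\Big)\to0 .$$
So one of them occurs w.h.p., and $\Delta_{m,r}\le(1+\epsilon'+o(1))\,rt$. ∎
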